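# MULTIDIMENSIONAL INDEPENDENT COMPONENT ANALYSIS IN UNKNOWN GAUSSIAN NOISE USING ONE GENERIC POINT OF THE LAPLACE TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algebraic methods for multidimensional independent component analysis (MICA) rely on the non-degeneracy of the statistics they decompose. We show that a random processing point makes this assumption unnecessary. Suppose that irreducible non-Gaussian sources are mixed injectively, that Gaussian noise of unknown covariance is added, and that the Laplace transform of the mixture is finite on an open set. Then at almost every point of this set, the third and fourth derivatives of its logarithm determine the number of sources, their dimensions and their subspaces. The proof rests on a rigidity theorem: the third cumulant of a generic exponential tilt is degenerate only along Gaussian components. We derive a linear-algebraic algorithm, which is $\sqrt N$-consistent if the Laplace transform is also finite near twice the processing point.

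## 1. INTRODUCTION

MICA [4] decomposes a random vector into independent groups of signals. Theis [16] proposed to do so by jointly block-diagonalizing Hessians of the logarithmic characteristic function at several *processing points*. His method is correct under restrictions on the eigenvalues of these matrices. For uniqueness conditions and for noise he refers to the one-dimensional theory, and he leaves the choice of the points open.

For one-dimensional sources these matters are well understood. Two Hessians suffice [19] at almost every pair of points [18], and derivatives at random points lead to finite-sample guarantees, also in Gaussian noise [9]. The reason is simple: in one variable, a derivative that does not vanish identically is generically non-zero.

In several variables this reason fails. A derivative tensor can be degenerate at *every* point, in a direction that moves with the point. So although the noiseless decomposition into irreducible sources is unique [10], methods based on fourth cumulants [17], on generic cumulants [7] or on given matrix sets [3] need assumptions on their input. Hessians at a fixed number of points need not even detect the whole non-Gaussian part of the data (example 5.1).

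In this work we prove that for the third and fourth derivatives of a log-Laplace transform, a moving degeneracy is impossible. This depends on the positivity of the underlying measure, and it is false for general convex analytic functions. As a consequence, one generic processing point solves MICA for injective mixtures whose Laplace transform is finite on an open set. The sources may have any number and dimensions, and the Gaussian noise any covariance. No whitening is needed.

## 2. MULTIDIMENSIONAL ICA IN NOISE

For a random vector $\mathbf X$ in $\mathbb R^d$ let
$$L(\theta)=\mathbf E\exp(\theta^\top\mathbf X),\qquad \psi=\log L,$$
and let $\Theta$ be the interior of the convex set on which $L$ is finite. *We assume throughout that $\Theta\ne\emptyset$.* This holds for vectors with exponential tails, and for non-negative vectors without any moment condition.

The function $L$ is holomorphic on $\Theta+i\mathbb R^d$. The $k$-th derivative $\psi_k(\theta)$ is a symmetric $k$-linear form. It is the $k$-th cumulant of the *tilt* of $\mathbf X$ at $\theta$, that is, of the law with density $e^{\theta^\top x}/L(\theta)$ relative to that of $\mathbf X$.

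The *kernel* of a symmetric form $T$ is $\ker T=\{v:T(v,\cdot,\dots,\cdot)=0\}$, and its *support* is $(\ker T)^\perp$. A *splitting* of a family of forms with common support $V$ is a decomposition $V=U_1\oplus\dots\oplus U_l$ into non-zero subspaces such that each form is a sum of forms supported within the $U_i$.

**Definition 2.1.** *A random vector $\mathbf S$ is* reducible *if, for some independent Gaussian vector $\eta$, an invertible linear image of $\mathbf S+\eta$ consists of two independent parts of positive dimension. Otherwise it is* irreducible.

Gaussian vectors may be singular. They enter the definition because unknown noise cannot be told apart from a Gaussian summand of a source.

**Remark 2.2.** *$\mathbf S$ is reducible if and only if, in some linear coordinates $(\theta',\theta'')$, the mixed block of its Hessian $\psi_2$ is a constant matrix $\Gamma$.*

Necessity is clear. Conversely, add a Gaussian vector with covariance $\begin{pmatrix}cI&-\Gamma\\-\Gamma^\top&cI\end{pmatrix}$, with $c$ large. Then the Laplace transform factorizes on an open set, and hence so does the law.

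The noisy MICA model is
$$\mathbf X=A_1\mathbf S_1+\dots+A_n\mathbf S_n+\eta .\tag{1}$$
Here $\mathbf S_1,\dots,\mathbf S_n,\eta$ are independent, each $\mathbf S_i$ is irreducible and non-Gaussian, $\eta$ is Gaussian, and $A=(A_1|\cdots|A_n)$ has full column rank. All of these are unknown. The task is to find the subspaces $V_i=\operatorname{range}A_i$.

By repeated use of definition 2.1, every $\mathbf X$ takes the form (1) once a suitable independent Gaussian vector is added. This addition does not change $\psi_k$ for $k\ge3$.

## 3. IDENTIFIABILITY FROM ONE PROCESSING POINT

### 3.1 Non-degeneracy and uniqueness

Let
$$G=\{v\in\mathbb R^d:\ \psi_2(\theta)v\text{ does not depend on }\theta\in\Theta\}.$$
This is the space of Gaussian directions. If $\mathbf X$ is not concentrated on a hyperplane, its coordinates along $G$ are jointly Gaussian and independent of its coordinates along the $\psi_2$-orthogonal complement of $G$. Clearly $G\subset\ker\psi_k(\theta)$ for all $\theta$ and all $k\geq 3$.

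**Theorem 3.1** (Non-degeneracy of tilted cumulants)**.** *Let $\mathbf X$ be any random vector with $\Theta\neq\emptyset$. For all $\theta\in\Theta$ outside the zero set of a non-zero analytic function,*
$$\ker\psi_3(\theta)=\ker\psi_4(\theta)=G .$$

**Theorem 3.2** (One processing point suffices)**.** *Let $\mathbf X$ follow model (1), with $\Theta\ne\emptyset$. Then for almost every $\theta\in\Theta$:*

1. *both $\psi_3(\theta)$ and $\psi_4(\theta)$ have support $V=V_1\oplus\dots\oplus V_n$;*
2. *this decomposition is a splitting of the pair $(\psi_3(\theta),\psi_4(\theta))$, and every splitting of the pair arises from it by merging summands.*

*Statement 2 also holds for the pair $(\psi_3(\theta),\psi_3(\theta'))$, for almost every $(\theta,\theta')\in\Theta^2$.*

By theorem 3.1, a single third-order tensor solves non-Gaussian component analysis [1] whenever $\Theta\neq\emptyset$. The characteristic-function method of [13] uses a collection of Hessians for this task. The theorem also says that in a natural exponential family without Gaussian directions, the map from parameter to covariance matrix is generically an immersion.

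The fact that a constant Hessian characterizes the normal law [16, lemma 3.4], and more generally Marcinkiewicz's theorem [15], concern degeneracy in *fixed* directions. The content of theorem 3.1 is that the direction cannot move. The analogous claim of Hesse, about forms with singular Hessian, was refuted by Gordan and Noether [8].

Our proof uses two classical tools. One is Harrison's centre of a form [11]. The other is the splitting tensor of a foliation by affine subspaces, known from cylinder theorems in differential geometry [6, 12]. The new step is a rescaling limit far out along a leaf. It produces a function that must be algebraic, entire and a Laplace transform, and therefore constant.

### 3.2 Proof of non-degeneracy

The *centre* $Z(T)$ of a symmetric form $T$ is the space of operators $M$ for which $T(Ma,b,\dots)$ is again symmetric. Such an $M$ can be moved from any argument to any other.

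**Lemma 3.3** ([11])**.** *If $T$ is trilinear and $\ker T=0$, then $Z(T)$ is a commutative algebra.*

*Proof.* For $M,M'\in Z(T)$ we have
$$T(MM'a,b,c)=T(a,Mb,M'c)=T(M'Ma,b,c),$$
so $MM'=M'M$. Then $T(MM'a,b,c)=T(a,M'Mb,c)$ shows that $MM'\in Z(T)$. □

**Lemma 3.4.** *Let $\Lambda$ be an affine subspace. Suppose that $\psi$ equals a polynomial $q$ of degree at most two on a non-empty relatively open part of $\Lambda\cap\Theta$. Then $\Lambda\subset\Theta$, $\psi=q$ on $\Lambda$, and every $\psi_k$ with $k\ge1$ extends holomorphically to a neighborhood of the complexification of $\Lambda$.*

*Proof.* Tilt at a point $\theta_0$ of that open part. The projection of the tilted law onto the direction space of $\Lambda$ is Gaussian. Hence $L$ is finite on $\Lambda$ and equals $e^q\neq0$ on its complexification. Each $\theta\in\Lambda$ is the midpoint of $\theta_0\in\Theta$ and another point of $\Lambda$, so $\theta\in\Theta$. Finally, $\psi_k$ is a polynomial in $1/L$ and the derivatives of $L$. □

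**Definition 3.5.** *An analytic field of subspaces $\mathcal D(\theta)$ of constant dimension on an open subset of $\Theta$ is a* ruling *if all its sections $u,u'$ satisfy*
$$\partial_{u'}u\in\mathcal D,\qquad \psi_3(u,u',\cdot)=0.$$

By the first condition, a ruling is integrable and its leaves are open pieces of affine subspaces. By the second, $\nabla\psi$ is affine on each leaf, so lemma 3.4 applies to the leaves.

We may move any base point to $0$ by tilting. Choose linear coordinates $\theta=(x,y)$ with $\mathcal D(0)=\{x=0\}$. For small $s$, the leaf through $(s,0)$ then extends to an affine subspace $\{(s+B(s)y,y)\}\subset\Theta$, and
$$\nabla\psi(s+B(s)y,\,y)=p(s)+P(s)y\qquad\text{for all }y.\tag{2}$$
Here $B,p,P$ are analytic and $B(0)=0$.

**Lemma 3.6.** *For a fixed subspace $W$, the field*
$$\mathcal D_W(\theta)=\{u\in W:\ \psi_3(\theta)(u,w,\cdot)=0\text{ for all }w\in W\}$$
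*is a ruling on every open set on which its dimension is constant.*

*Proof.* Let $u,u'$ be sections and let $w\in W$. Differentiating $\psi_3(u,w,b)=0$ in direction $c$ gives
$$\psi_3(\partial_cu,w,b)=-\psi_4(u,w,b,c),$$
which is symmetric in $b$ and $c$. Hence $\psi_3(\partial_{u'}u,w,b)=\psi_3(\partial_bu,w,u')=0$. Also $\partial_{u'}u\in W$, and $\psi_3(u,u',\cdot)=0$ because $u'\in W$. □

Write $\mathcal N(\theta)=\ker\psi_3(\theta)$, and fix a ball $\Omega\subset\Theta$ on which $\dim\mathcal N$ takes its minimal value. By lemma 3.6 with $W=\mathbb R^d$, the field $\mathcal N$ is a ruling on $\Omega$.

Extend $v\in\mathcal N(\theta)$ to a section, and define the *splitting tensor* on $\mathbb R^d/\mathcal N(\theta)$ by
$$C_va=\partial_av \bmod \mathcal N(\theta).$$
Differentiating $\psi_3(v,b,c)=0$ gives
$$\psi_3(C_va,b,c)=-\psi_4(v,a,b,c).\tag{3}$$
So $C_v$ does not depend on the extension and is linear in $v$. It lies in the centre of the form induced by $\psi_3$ on the quotient, and this form has zero kernel. Our aim is to show that every $C_v$ vanishes.

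In the chart (2) for $\mathcal N$, we identify the quotient with the $x$-space. At the point $(s,0)$, the splitting tensor of the vector $(B(s)y,y)$ is then $\partial_s(B(s)y)$. Put $H(s)=\psi_2(s,0)$. The Hessian is constant along the leaves of $\mathcal N$, so by lemma 3.4
$$\psi_2(s+B(s)y,\,y)=H(s)\qquad\text{for all complex }y.\tag{4}$$

**Lemma 3.7.** *Every $C_v$ is nilpotent.*

*Proof.* Differentiate (4) at $s=0$ with $y=\zeta v$, $\zeta\in\mathbb C$. This gives
$$\psi_3(0,\zeta v)\big((I+\zeta C_v)a,\cdot,\cdot\big)=\psi_3(0)(a,\cdot,\cdot).$$
The right side is non-zero for every $a\ne0$ in the complexified $x$-space. So $I+\zeta C_v$ is invertible for every $\zeta$. □

Suppose from now on that some $C_v$ is non-zero. Let $j\ge1$ be the largest integer such that $C_v^j\neq0$ for some $\theta\in\Omega$ and $v\in\mathcal N(\theta)$. Let
$$W=\sum_{\theta\in\Omega}\mathcal N(\theta),$$
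and give a vector $a$ the weight $\alpha(a)=1$ if $a\in W$, and $\alpha(a)=2$ otherwise.

Take any base point in $\Omega$, move it to $0$, and let $v\in\mathcal N(0)$. Write $C(s)=\partial_s(B(s)v)$, so that $C(s)^{j+1}=0$. For small $a$ in the $x$-space and $t\ge1$, consider the differential equation
$$\dot s=t^{-j}(I+tC(s))^{-1}a=(-1)^jC(s)^ja+O(|a|/t),\qquad s(0)=0.\tag{5}$$
Its right side is $O(|a|)$ uniformly in $t$. So for $a$ in a fixed small ball, the solution stays in the chart up to time one. Denote its value at time one by $s_t(a)$. Define $s_\infty(a)$ in the same way from the limit equation $\dot s=(-1)^jC(s)^ja$.

The map $s_\infty$ is analytic, and Gronwall's inequality gives $s_t(a)=s_\infty(a)+O(1/t)$ uniformly in $a$. Integrating $(I+tC(s))\dot s=t^{-j}a$ and using (4), we obtain
$$s_t+tB(s_t)v=t^{-j}a,\qquad \psi_2(t^{-j}a,\,tv)=H(s_t(a)).\tag{6}$$

For arbitrary $a,b$ in the $x$-space and small real $\tau$, define
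$$f(\tau)=H(s_\infty(\tau a))(b,b).$$
Then
$$f'(0)=(-1)^j\,\psi_3(0)(C_v^ja,b,b).\tag{7}$$
The next lemma is where positivity is essential.

**Lemma 3.8.** *Near $0$ we have $f(\tau)=\int e^{\tau u}\,\sigma(du)$ for a finite positive measure $\sigma$ on $\mathbb R$. If $\alpha(a)\le j$, then $\sigma$ has compact support. If $\alpha(a)<j$, then $\sigma$ is concentrated at $0$.*

*Proof.* Let $\xi_t$ be the tilt of $\mathbf X$ at $(0,tv)$, centered at its mean. Its covariance is $H(0)$ for every $t$. Define measures of equal total mass by
$$\sigma_t(E)=\mathbf E\big[(b^\top\xi_t)^2\,;\ t^{-j}a^\top\xi_t\in E\big].$$
Let $\chi_t$ be the log-Laplace transform of $\xi_t$, and let $h=\tau t^{-j}a$. Then
$$\int e^{\tau u}\sigma_t(du)=e^{\chi_t(h)}\Big(\chi_t''(h)(b,b)+(b^\top\nabla\chi_t(h))^2\Big).$$
By (6), $\chi_t''$ is bounded on the segment $[0,h]$, uniformly in $t$. Hence $\chi_t(h)$ and $\nabla\chi_t(h)$ tend to zero, and the right side tends to $f(\tau)$. By the continuity theorem for Laplace transforms [5], $\sigma_t$ converges weakly to a measure $\sigma$ with transform $f$ near $0$.

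It remains to bound the support. The space $W$ has a basis of vectors $v_i\in\mathcal N(\theta_i)$, and $\psi$ is quadratic on each line $\theta_i+\mathbb Rv_i$. Since $0\in\Theta$, we can write $0=\epsilon\theta_i+(1-\epsilon)\theta_i'$ with $0<\epsilon<1$ and $\theta'_i\in\Theta$. Convexity then bounds $\psi(\lambda v_i)$ above by a quadratic polynomial in $\lambda$. A second use of convexity gives $c,\delta>0$ with
$$\psi(w+h)\le c(1+|w|^2)\qquad(w\in W,\ |h|\le\delta).$$
Moreover $v\in W$, $\psi(0,tv)=O(t^2)$ and $\nabla\psi(0,tv)=O(t)$. So for every fixed vector $e$ there are $c',\delta'>0$ such that
$$\mathbf E\exp\big(\delta' t^{2-\alpha(e)}|e^\top\xi_t|\big)\le 2\exp(c't^2)\qquad(t\ge1).$$

With $e=b$, this gives $\mathbf E(b^\top\xi_t)^4\le\exp(O(t^2))$. With $e=a$, it gives
$$\mathbf P\big(|a^\top\xi_t|>Rt^{\alpha(a)}\big)\le2\exp\big((c'-\delta'R)t^2\big).$$
For a large fixed $R$, the Cauchy–Schwarz inequality now yields $\sigma_t\big(|u|>Rt^{\alpha(a)-j}\big)\to0$. Both support statements follow. □

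**Lemma 3.9.** *Suppose that near the base point there is a ruling $\mathcal D\supset\mathcal N$ such that $\mathcal D/\mathcal N$ contains the range of the $j$-th power of every splitting tensor. Then $f$ is algebraic.*

*Proof.* Let $r$ be the dimension of the $x$-space. Split $x=(x_1,x_2)$ so that $\mathcal D(0)=\{x_1=0\}$. For small $a=(a_1,a_2)$ put
$$g_t(a)=t^j\,b^\top\big(\nabla\psi(t^{-j}a,tv)-\nabla\psi(0,tv)\big).$$
By (6), $g_t$ converges together with its first derivatives to an analytic function $g$, and
$$\partial_bg(a)=H(s_\infty(a))(b,b).$$
Analytic algebraic functions are closed under differentiation and under restriction to lines [2, sections 2.9 and 8.1]. It therefore suffices to show that $g$ is algebraic.

The limit equation in (5) is tangent to $\mathcal D$, so $s_\infty(a)$ lies in the leaf $\{x_1=0\}$. Consequently the $\mathcal D$-leaf through $(s_t(a),0)$ meets $\{x_2=0,\ y=0\}$ in a point with $x_1=z_t=O(1/t)$.

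Since $\mathcal N\subset\mathcal D$, the affine extension of this leaf contains $(t^{-j}a,tv)$, by (6). Let $\tilde B,\tilde p,\tilde P$ be the functions in the chart (2) for $\mathcal D$, and put $Y=(t^{-j}a_2,\,tv)$. For $z=z_t$ we get
$$\begin{aligned}
a_1&=t^j\big(z+\tilde B(z)Y\big),\\
g_t(a)&=t^j\,b^\top\big(\tilde p(z)+\tilde P(z)Y-\tilde p(0)-\tilde P(0)(0,tv)\big).
\end{aligned}$$

Replace $\tilde B,\tilde p,\tilde P$ by their Taylor polynomials of degree $j+1$. The right sides become rational functions $R_1$ and $R_0$ of $(z,a_2,t)$. At $z=z_t$ the error is $O(t^j\cdot t\cdot t^{-j-2})=O(1/t)$.

The components of $(R_1,a_2,R_0,t)$ are $r+2$ rational functions of $r+1$ variables. So there is a non-zero polynomial $Q$ with
$$Q(R_1,a_2,R_0,t)\equiv0.$$
Let $Q_*\ne0$ be the leading coefficient of $Q$ with respect to its last argument. Substitute $z=z_t$, divide by the leading power of $t$, and let $t\to\infty$. This gives $Q_*(a_1,a_2,g(a))=0$ for all small $a$. □

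*Proof of theorem 3.1.* An entire algebraic function is a polynomial, and the Laplace transform of a finite measure is bounded on the imaginary axis. So by lemma 3.8, *if $f$ is algebraic and extends to an entire function, it is constant.*

On the other hand, if $C_v^ja\ne0$, then $\psi_3(0)(C_v^ja,\cdot,\cdot)$ is non-zero on the $x$-space. By (7) we can then choose $b$ with $f'(0)\neq0$. We derive a contradiction from these two facts in each of two cases.

*Case 1: all $C_v^j$ vanish on $W/\mathcal N$, at every point of $\Omega$.* Take $\mathcal D=\mathcal D_W$, which contains $\mathcal N$. Sections of $\mathcal N$ have values in $W$, so $C_v$ has range in $W/\mathcal N$. For $w\in W$,
$$\psi_3(C_v^ja,w,\cdot)=\psi_3(a,C_v^jw,\cdot)=0.$$
Thus $\mathcal D/\mathcal N$ contains the range of $C_v^j$.

The dimension of $\mathcal D$ is locally constant on a dense open set. Choose the base point in this set, together with $v$ and $a$, so that $C_v^ja\ne0$. By lemmas 3.6 and 3.9, $f$ is algebraic. If $j\ge2$, then $f$ is entire by lemma 3.8.

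If $j=1$, the case assumption says that $B(s)$ is constant in the directions of $W\cap\{y=0\}$. So is $C(s)$, and its range consists of such directions. The limit equation therefore has the solution $s_\infty(\tau a)=-\tau C(0)a$. This is a line in a leaf of $\mathcal D$, so $f$ is entire by lemma 3.4. For both ranges of $j$ we have a contradiction.

*Case 2: $C_v^ja\ne0$ for some $a\in W$, at some point of $\Omega$.* This is an open condition on the base point. Since $\mathcal N\subset W$, we may take $a$ in the $x$-space. If $j\ge2$, then $f$ is constant by lemma 3.8, a contradiction. So $j=1$, and $f$ is entire by the same lemma.

All splitting tensors now have square zero. They commute by (3) and lemma 3.3, so expanding $(C_v+C_{v'})^2=0$ gives $C_vC_{v'}=0$.

Let $\mathcal D$ be spanned by the sections $v$ of $\mathcal N$ and their derivatives $\partial_cv$ in constant directions $c$. Thus $\mathcal D/\mathcal N$ is the sum of the ranges of the $C_v$. Choose the base point so that $\dim\mathcal D$ is also locally constant.

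For a section $u$ of $\mathcal D$ we have $C_vu=0$, that is, $\partial_uv\in\mathcal N$. Hence
$$\partial_u\partial_cv=\partial_c(\partial_uv)-\partial_{\partial_cu}v\in\mathcal D.$$
Furthermore,
$$\psi_3(C_vc,C_{v'}c',\cdot)=\psi_3(C_{v'}C_vc,c',\cdot)=0.$$
So $\mathcal D$ is a ruling, and $f$ is algebraic by lemma 3.9. This is again a contradiction.

Therefore all $C_v$ vanish, and $\mathcal N$ is constant on $\Omega$. By analyticity its vectors lie in $\ker\psi_3(\theta)$ for all $\theta\in\Theta$, so $\mathcal N=G$ on $\Omega$. A suitable minor of the unfolded tensor $\psi_3$ is thus a non-zero analytic function, and $\mathcal N=G$ outside its zero set.

For the fourth derivative, take a ball in $\Omega$ on which $\ker\psi_4$ has constant dimension, and let $v$ be a section of this kernel. The expression
$$\psi_4(\partial_av,b,\cdot,\cdot)=-\psi_5(v,a,b,\cdot,\cdot)$$
is symmetric in $a$ and $b$, so it vanishes for $a\in\ker\psi_4$. Hence $\ker\psi_4$ has affine leaves.

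Along a line $\theta+tv$ in such a leaf, $\psi_2$ is affine in $t$, and $\psi$ is a polynomial. By Marcinkiewicz's theorem [15], a polynomial cumulant generating function has degree at most two. By lemma 3.4 the whole line lies in $\Theta$. An affine family of positive semidefinite matrices on $\mathbb R$ is constant, so $v\in\ker\psi_3(\theta)=G$. The same argument with a minor finishes the proof. □

### 3.3 Proof of uniqueness

*Proof of theorem 3.2.* For $k\ge3$, the form $\psi_k$ is the pullback under the surjection $A^\top$ of the corresponding form of $(\mathbf S_1,\dots,\mathbf S_n)$. So we may assume $A=I$ and $\eta=0$.

No source has a Gaussian direction. Otherwise it would be Gaussian if one-dimensional, and reducible by remark 2.2 if not. Hence $G=0$, and statement 1 follows from theorem 3.1.

The blocks clearly form a splitting, and the block projectors $P_i$ lie in the centres of $\psi_3(\theta)$ and $\psi_4(\theta)$. The transposed projectors of any other splitting are also idempotents in
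$$Z(\theta)=Z(\psi_3(\theta))\cap Z(\psi_4(\theta)).$$
So we must show that every idempotent of $Z(\theta)$ is a sum of some of the $P_i$.

First let $P$ be an idempotent that lies in $Z(\psi_3(\theta))$ for *all* $\theta\in\Theta$. By lemma 3.3 it commutes with every $P_i$. The identity $\psi_3(Pa,(I-P)b,\cdot)\equiv0$ says that $\psi_2(Pa,(I-P)b)$ is constant. By irreducibility and remark 2.2, $P$ is $0$ or $I$ on each block.

Now take $\theta_0$ with $\ker\psi_3(\theta_0)=0$ and with $\dim Z(\theta_0)$ minimal. Almost every point has these properties. Near $\theta_0$, the spaces $Z(\theta)$ form an analytic vector bundle. Their elements commute by lemma 3.3, so they are also closed under products.

Let $P_0\in Z(\theta_0)$ be idempotent. Extend it to an analytic section $M(\theta)$, and let $P(\theta)$ be the spectral projector of $M(\theta)$ for the eigenvalues near $1$. Then $P(\theta)$ is analytic and $P(\theta_0)=P_0$. Being a real polynomial in $M(\theta)$, it lies in $Z(\theta)$.

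Differentiate the symmetric form $\psi_3(Pa,b,c)$ in direction $e$. It follows that
$$\psi_4(Pa,b,c,e)+\psi_3((\partial_eP)a,b,c)$$
is symmetric in $a,b,c$. The first term is symmetric because $P\in Z(\theta)$. So $\partial_eP\in Z(\psi_3(\theta))$, and it commutes with $P$.

Differentiating $P^2=P$ now gives $(2P-I)\partial_eP=0$, and hence $\partial_eP=0$. Thus $P_0\in Z(\psi_3(\theta))$ near $\theta_0$, and by analyticity everywhere. This is the case already treated.

For the last assertion, fix $\theta$ with $\ker\psi_3(\theta)=0$. The commutative algebra $Z(\psi_3(\theta))$ has finitely many idempotents. By analyticity, each of them lies in $Z(\psi_3(\theta'))$ either for all $\theta'$ or only for a null set of $\theta'$. Fubini's theorem completes the proof. □

## 4. AN MICA ALGORITHM USING ONE PROCESSING POINT

### 4.1 Splitting by linear algebra

A known way to find block structure is to solve linear commutation equations and decompose a random solution [3, 14]. Theorem 3.2 supplies an input for which this succeeds.

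Draw $\theta$ from any density on $\Theta$, and proceed as follows.

1. Compute the column space $V$ of the $d\times d^2$ unfolding of $\psi_3(\theta)$.
2. Compute the linear space $\mathcal Z$ of operators $M$ on $V$ for which $\psi_k(\theta)(M^\top a,b,\dots)$ is symmetric on $V$, for $k=3,4$.
3. Let $M$ be the orthogonal projection onto $\mathcal Z$ of a standard Gaussian matrix.
4. Group the eigenvalues of $M$ by their real parts, and return the real invariant subspace of each group.

These steps involve only singular value and eigenvalue decompositions of matrices of size polynomial in $d$.

Given independent samples $\mathbf X(1),\dots,\mathbf X(N)$, use the derivatives of
$$\log\Big(\frac1N\sum_{l=1}^N\exp(\theta^\top\mathbf X(l))\Big)$$
instead. In steps 1 and 2, treat singular values below $N^{-1/4}$ as zero. In step 4, merge consecutive real parts that differ by less than $1/\log N$.

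### 4.2 Correctness and consistency

**Theorem 4.1.** *In model (1) with $\Theta\neq\emptyset$, the algorithm with exact derivatives returns $V_1,\dots,V_n$ almost surely. For almost every $\theta$ with $2\theta\in\Theta$, the sample version finds $n$ and the dimensions with probability tending to one. Up to order, it estimates the orthogonal projectors onto the $V_i$ with error $O_P(N^{-1/2})$.*

*Proof.* By section 3.3, $\mathcal Z$ is a commutative algebra whose primitive idempotents are the projectors $P_i$ of $V=\bigoplus V_i$. Spectral projectors of $M$ belonging to conjugation-invariant sets of eigenvalues lie in $\mathcal Z$. So on each $V_i$, the operator $M$ has either one real eigenvalue or one conjugate pair.

The real part of these eigenvalues is $\operatorname{tr}(MP_i)/\dim V_i$. These are distinct linear functionals on $\mathcal Z$, as evaluation at the $P_i$ shows. They therefore take distinct values almost surely, which proves the first claim.

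If $2\theta\in\Theta$, then $\theta\in\Theta$, and $e^{\theta^\top\mathbf X}$ times any polynomial in $\mathbf X$ has finite variance. So both tensors are estimated with error $O_P(N^{-1/2})$. With probability tending to one, the thresholds select the correct ranks. The space $V$ is then estimated at the same rate. After identifying its estimate with $V$ by a rotation that is equally close to the identity, the same holds for $\mathcal Z$ and $M$.

The eigenvalues of $M$ move by $O_P(N^{-1/(2d)})$, which is $o_P(1/\log N)$. So they are grouped correctly with probability tending to one. The spectral projector of a separated group of eigenvalues depends analytically on the matrix, and this gives the rate. □

## 5. EXAMPLES

The following examples show why these derivatives are used, and why the proof needs positivity.

**Example 5.1** (Hessians at a fixed number of points can miss non-Gaussian directions)**.** Given $k\ge1$, let $U$ be a standard Gaussian $(k+1)\times(k+1)$ matrix. Let $Z$ be independent of $U$ and uniform on the unit sphere of $\mathbb R^{k+1}$, with log-Laplace transform $\gamma$. For $\mathbf X=(U,UZ)$, conditioning on $Z$ gives
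$$\psi(x,y)=\tfrac12|x|^2+\tfrac12|y|^2+\gamma(x^\top y).$$
The last term has gradient $(yg^\top,xg)$, where $g=\nabla\gamma(x^\top y)$. Its Hessian vanishes at $0$, so every vector of $G$ is orthogonal to all these gradients. Varying $x$ with $y$ and $x^\top y$ fixed, and then varying $y$ and $g$, shows that $G=0$.

For any $k$ points $(x_i,y_i)$, choose non-zero vectors $u\perp y_1,\dots,y_k$ and $u'\perp g_1,\dots,g_k$. The above gradient is constant along $v=(uu'^\top,0)$ from each of the points. So $\psi_2(x_i,y_i)v=v$ for all $i$, just as for a Gaussian direction.

**Example 5.2** (One third derivative can split an irreducible source)**.** The bivariate Poisson law with
$$\psi=e^{\theta_1}+e^{\theta_2}+e^{\theta_1+\theta_2}-3$$
is irreducible, because differences of its Hessians span all symmetric $2\times2$ matrices. The slice $\psi_3(\theta)((1,1),\cdot,\cdot)$ is positive definite, so it can be diagonalized by congruence together with a second slice. All slices are then diagonal, and $\psi_3(\theta)$ splits at every $\theta$. So the second tensor in theorem 3.2 cannot be omitted.

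**Example 5.3** (Analyticity and convexity are not enough)**.** Given $k\geq3$, let
$$F(x,y)=x^\top p(y),\qquad p(y)=(e^{y},e^{2y},\dots,e^{(k+1)y}).$$
At each point there is a non-zero $v$ orthogonal to $p(y),\dots,p^{(k-1)}(y)$. The vector $(v,0)$ lies in the kernel of every derivative of $F$ of order at most $k$ at that point. Yet no non-zero fixed direction has an affine directional derivative. Adding a large multiple of $|x|^2+y^2$ makes $F$ strictly convex near $0$ and leaves its derivatives of order three and higher unchanged.

## 6. CONCLUSION

For injective mixtures in Gaussian noise whose Laplace transform is finite on an open set, almost every processing point identifies the MICA model through two cumulant tensors. The non-degeneracy that cumulant methods have had to assume thus holds automatically after a random tilt.

The exceptional points and the constants in theorem 4.1 depend on the distribution. We have not determined which point minimizes the asymptotic variance. It also remains open whether theorem 3.1 holds for orders five and higher, which would be a first step towards underdetermined mixtures of arbitrary multidimensional sources.
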